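# Discretization Invariance of Deep Fourier Neural Operators: Three Phases and Two Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how deep a random Fourier neural operator (FNO) can be before its implementation on a grid stops approximating the operator it defines. For this purpose we develop a joint mean-field theory of the continuum network and its discretization, in any dimension. For Tanh activation and $N$ grid points per axis, we find three phases. In the ordered phase and at the edge of chaos, the error is at most $C\exp(-cN^{2/3})$ at all depths. In a *smooth* chaotic phase, the two networks separate at depth $\Theta(N^{2/3})$. Past a second transition, driven by the pointwise branch, the network becomes *rough* and they separate at depth $\Theta(\log N)$. We also prove that the edge of chaos is exactly the boundary of depth-uniform discretization invariance. The second transition is bracketed by explicit bounds, which are asymptotically sharp near the edge of chaos.

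## 1 Introduction

A neural operator is meant to represent one map between function spaces, whichever grid is used to evaluate it. This property, called discretization invariance, is the reason to train an FNO (Li et al., 2021) at one resolution and deploy it at another. It holds only approximately, because each activation creates frequencies that the grid folds back onto the retained modes. At a fixed depth, this aliasing error vanishes as the grid is refined (Lanthaler et al., 2024; Bendahi et al., 2026). These results do not say what resolution a deep network actually needs.

Koshizuka et al. (2024) studied depth through a mean-field theory of the FNO on one fixed grid. By linearizing around the spatially constant fixed point, they found the same edge of chaos as in a densely connected network (DCN). Their simulations of the chaotic phase show non-uniform covariances, which lie outside that linearization.

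We run the continuum FNO and its discretization with the same weights, and analyze the nonlinear dynamics of the pair globally. Two gains govern the outcome: the usual slope $\chi^*$, and the gain $\lambda_\pm$ of the pointwise branch alone. For Tanh activation the result is as follows.

| Phase | Condition | Depth that a grid of size $N$ supports | Grid size needed at depth $L$ |
|---|---|---|---|
| Ordered or critical | $\chi^*\le1$ | unlimited | $O(1)$ |
| Smooth chaos | $\chi^*>1,\ \lambda_+<1$ | $\Theta(N^{2/3})$ | $\Theta(L^{3/2})$ |
| Rough chaos | $\lambda_->1$ | $\Theta(\log N)$ | $e^{\Theta(L)}$ |

The upper and lower bounds hold for every analytic input that contains a retained nonzero frequency, including inputs that the grid represents exactly. All three phases occur for the original FNO architecture. To our knowledge, these are the first matching bounds relating the depth of an FNO to its resolution, and the second transition has not been identified before.

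## 2 Background

### 2.1 Discretization of Fourier Neural Operators

An FNO layer adds a pointwise linear map to a convolution with finitely many Fourier modes. Implementations replace the Fourier integrals by sums over a grid. The resulting aliasing was examined by Fanaskov and Oseledets (2022), Bartolucci et al. (2023) and McCabe et al. (2023).

Lanthaler et al. (2024) proved an $O(N^{-s})$ error bound for inputs of Sobolev regularity $s$, with a depth-dependent constant. Bendahi et al. (2026) extended it to more general kernels and less regular activations. Such arguments pass the error through a product of layerwise Lipschitz bounds. They do not decide whether the error really grows, or whether deep layers remain smooth.

### 2.2 Mean-field Theory for Neural Networks

Poole et al. (2016) and Schoenholz et al. (2017) described wide random DCNs by the maps

$$\kappa_q(r)=\sigma^2\,\mathbb E[\phi(U)\phi(U')]+\sigma_b^2,\qquad V(q)=\kappa_q(q),\qquad \chi(q)=\sigma^2\,\mathbb E[\phi'(U)^2].$$

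Here $U,U'$ are centered jointly Gaussian variables with variance $q$ and covariance $r$. Let $q^*$ be the fixed point of $V$, and let $\chi^*=\chi(q^*)$. The network is *ordered* if $\chi^*<1$, *chaotic* if $\chi^*>1$, and at the *edge of chaos* if $\chi^*=1$. At the edge, correlations converge at a polynomial rate (Hayou et al., 2019).

Xiao et al. (2018) treated convolutional networks, and Koshizuka et al. (2024) treated the FNO. Kim (2025) derived kernel recursions and criticality conditions for continuum FNOs. De Souza et al. (2025) proved Gaussian limits of neural operators at fixed depth.

We use the Hermite expansion of $\kappa_q$ (Daniely et al., 2016) and its interpretation as a branching process (Liang and Tran-Bach, 2022). For DCNs, Di Lillo et al. (2024) showed that chaos comes with exponential growth of derivatives. In the FNO, chaos and spatial roughness turn out to begin at different thresholds. The effect of the activation's Fourier tail on the regularity of mean-field covariances also appears in Yadav et al. (2026), for recurrent networks.

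## 3 A mean-field theory for the discretized FNO

Section 3.1 defines the two coupled networks, Section 3.2 states the results, and Section 3.3 applies them to specific architectures. All proofs are in Appendices A–E.

### 3.1 Problem setting

Let $\mathbb T^M=(\mathbb R/2\pi\mathbb Z)^M$ and $\omega_k(x)=\exp(\sqrt{-1}\,k\cdot x)$. Fix $K\ge2$. The retained modes are $\Lambda=\{k\in\mathbb Z^M:|k|_\infty<K\}$, and $\Lambda_\circ=\Lambda\setminus\{0\}$.

Let $\mu_\infty$ be the uniform probability measure on $\mathbb T^M$. For $N\ge2K$, let $\mu_N$ be the uniform probability measure on the regular grid with $N^M$ points. For $i\in\{\infty,N\}$, define pre-activations with $D$ channels by $H_i^{0}(x)=Pu(x)+b^{0}$ and

$$H_i^{\ell+1}(x)=W^{\ell}\phi(H_i^{\ell}(x))+\sum_{k\in\Lambda}\omega_k(x)\,R^{\ell,k}\!\int\overline{\omega_k}\;\phi(H_i^{\ell})\,d\mu_i+b^{\ell+1}.\tag{1}$$

Thus $H_\infty$ is the continuum FNO, and $H_N$ restricted to the grid is its usual FFT implementation.

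**Weights.** Both networks use the same centered Gaussian parameters. These are independent except for the constraint $R^{\ell,-k}=\overline{R^{\ell,k}}$. The entries of $P$, $b^\ell$, $W^\ell$ and $R^{\ell,k}$ have variances

$$1,\qquad \sigma_b^2,\qquad a\sigma^2/D,\qquad (1-a)\sigma^2/D,$$

respectively, where $\sigma,\sigma_b>0$ and $0\le a<1$. The matrix $R^{\ell,k}$ is real for $k=0$ and circular complex otherwise. The simplified and original FNO initializations of Koshizuka et al. (2024) correspond to $a=0$ and $a=1/2$.

**Activation.** We assume that $\phi$ is odd, bounded and increasing, and concave on $[0,\infty)$. We also assume that $\phi'(x)=\int\cos(\xi x)\nu(\xi)\,d\xi$ for an even probability density $\nu$ with

$$ce^{-C|\xi|^\gamma}\le\nu(\xi)\le Ce^{-c|\xi|^\gamma}\quad\text{for some }\gamma\in[1,2].$$

Set $\tau=2\gamma/(2+\gamma)$. For Tanh, $\nu(\xi)=\xi/(2\sinh(\pi\xi/2))$, so $\tau=2/3$. For $\operatorname{erf}(\sqrt\pi x/2)$, the density is Gaussian, so $\tau=1$.

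**Input.** The input $u:\mathbb T^M\to\mathbb R^{d}$ is real analytic. We call it *admissible* if $\hat u(k)\ne0$ for some $k\in\Lambda_\circ$.

Throughout, positive constants $c,C$ may depend on $\phi,\sigma,\sigma_b,a,K,M,u$. They never depend on the grid, depth or width.

### 3.2 Depth and resolution of FNO

We regard $\Sigma=(\Sigma_{ij}(x,y))$ as one kernel on $\{\infty,N\}\times\mathbb T^M$. For such a kernel $\Gamma$, define

$$\Gamma_{ij}[k]=\iint\overline{\omega_k(x-y)}\,\Gamma_{ij}(x,y)\,d\mu_i(x)\,d\mu_j(y),\qquad(\Pi\Gamma)_{ij}(x,y)=\sum_{k\in\Lambda}\Gamma_{ij}[k]\,\omega_k(x-y).$$

**Lemma 3.1 (Joint iterated map).** *Let $\Sigma^0_{ij}(x,y)=u(x)\cdot u(y)+\sigma_b^2$ and*

$$\Sigma^{\ell+1}=a\Gamma^\ell+(1-a)\Pi\Gamma^\ell,\qquad\Gamma^\ell_{ij}(x,y)=\sigma^2\,\mathbb E[\phi(U_i(x))\phi(U_j(y))]+\sigma_b^2,\tag{2}$$

*where $U$ is a centered Gaussian process with covariance $\Sigma^\ell$. Then, uniformly in $i,j,x,y$,*

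$$\mathbb E\big|D^{-1}H_i^\ell(x)\cdot H_j^\ell(y)-\Sigma^\ell_{ij}(x,y)\big|\le C^{\ell+1}D^{-1/2}.$$

**Definition 3.2.** The *discretization error* and the *depth horizon* are

$$\mathcal E_N(L)^2=\int(\Sigma^L_{\infty\infty}+\Sigma^L_{NN}-2\Sigma^L_{\infty N})(x,x)\,d\mu_N(x),\qquad L_\varepsilon(N)=\inf\{L:\mathcal E_N(L)>\varepsilon\}.$$

Let $q^-_{i,\ell}$ and $q^+_{i,\ell}$ be the minimum and maximum over $x$ of $q_{i,\ell}(x)=\Sigma^\ell_{ii}(x,x)$. Put $G_i(m,n)=\prod_{\ell=m}^{n-1}a\chi(q^-_{i,\ell})$. The *pointwise gains* are

$$\lambda_+=\lim_{n\to\infty}\sup_mG_\infty(m,m+n)^{1/n},\qquad\lambda_-=\lim_{n\to\infty}\inf_mG_\infty(m,m+n)^{1/n}.$$

By Lemma 3.1, $\mathcal E_N(L)^2$ is the infinite-width limit of the mean squared difference between the two networks, per channel and grid point. The limits $\lambda_\pm$ exist by Fekete's lemma and do not involve the grid. If the variance converges to some $q$, both equal $a\chi(q)$.

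**Theorem 3.3 (Three phases).**

*(i) If $\chi^*\le1$, then $\sup_L\mathcal E_N(L)\le C\exp(-cN^\tau)$.*

*For admissible $u$, there is $\varepsilon_0>0$ such that the following hold for each $\varepsilon\in(0,\varepsilon_0]$ and all large $N$.*

*(ii) If $\chi^*>1$ and $\lambda_+<1$, then $cN^\tau\le L_\varepsilon(N)\le CN^\tau$.*

*(iii) If $\lambda_->1$, then $c\log N\le L_\varepsilon(N)\le C\log N$.*

Only the pointwise branch carries frequencies outside $\Lambda$, so its gain controls spatial regularity. In phase (ii), all layers are uniformly smooth and aliasing has size $\exp(-\Theta(N^\tau))$. Chaos needs $\Theta(N^\tau)$ layers to amplify this to order one. In phase (iii), energy reaches the grid scale within $O(\log N)$ layers. Aliasing is then only polynomially small, and another $O(\log N)$ layers suffice.

The first transition can be identified with no condition on $\lambda_\pm$.

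**Theorem 3.4 (Depth-uniform invariance).** *The convergence $\sup_L\mathcal E_N(L)\to0$ holds for all analytic inputs if and only if $\chi^*\le1$. If $\chi^*>1$ and $u(x)=(\cos x_1,\sin x_1)$, then $\limsup_L\mathcal E_N(L)\ge c$ for every $N\ge2K$.*

We next locate the second transition using only scalar DCN quantities. Let $r^*$ be the smallest nonnegative fixed point of $\kappa_{q^*}$. Let $\underline q$ solve $\underline q=aV(\underline q)+(1-a)r^*$. With $z\sim\mathcal N(0,1)$, set

$$\bar\chi=\min\Big\{\chi(\underline q),\ \max_{\underline q\le q\le q^*}\frac{\sigma\,\mathbb E\phi'(\sqrt qz)^2}{\mathbb E\phi'(\sqrt qz)}\Big\}.$$

**Proposition 3.5 (Second transition).** *For every input, cutoff and dimension,*

$$a\chi^*\le\lambda_-\le\lambda_+\le a\bar\chi,\qquad\bar\chi<\sigma.$$

*If $\chi^*>1$, then $\bar\chi\le\chi^*+C(1-a)(\chi^*-1)$. This $C$ depends only on $\phi,\sigma,\sigma_b$ and is locally bounded in $(\sigma,\sigma_b)$.*

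Our last result describes what happens after the networks separate.

**Theorem 3.6 (Beyond the horizon).** *Let $u$ be admissible and $N$ large.*

*(a) Suppose $\chi^*>1$ and $a\bar\chi<1$. For all $L\ge CN^\tau$, we have $\mathcal E_N(L)\ge c$, and $\Sigma^L_{\infty N}(x,y)$ is uniformly within $Ce^{-cL}$ of a constant.*

*(b) Suppose $\lambda_->1$. Then $\mathcal E_N(L)\ge c$ for all $L\ge C\log N$. Moreover, for large $L$, the centered Gaussian field $U$ with covariance $\Sigma^L_{\infty\infty}$ satisfies $\mathbb E\operatorname{dist}_{L^2}(U,\mathcal V)^2\ge c$ for every subspace $\mathcal V\subset L^2(\mu_\infty)$ of dimension at most $e^{cL}$.*

In (a), the spatial pattern computed on the grid becomes uncorrelated with the true one. In (b), the obstruction lies in the continuum network itself. No scheme with output in a fixed linear space of subexponential dimension can approximate it, however well the scheme suppresses aliasing.

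### 3.3 Resolution requirements for deep FNO

**Simplified FNO.** Here $a=0$, so $\lambda_\pm=0$ and Theorem 3.3 covers all $(\sigma,\sigma_b)$. For a given accuracy, one grid serves all depths up to and including the edge of chaos. Beyond the edge, the required grid size is $\Theta(L^{3/2})$ for Tanh and $\Theta(L)$ for erf.

**Original FNO.** Here $a=1/2$. By Proposition 3.5, every chaotic initialization with $\sigma^2\le4$ is in phase (ii), and every initialization with $\chi^*>2$ is in phase (iii). Both sets are nonempty. If $\sigma^2\in(1,4]$, then $\chi^*>1$ for small $\sigma_b$. As $\sigma\to\infty$, we have $q^*=O(\sigma^2)$, so $\chi^*$ grows at least linearly in $\sigma$.

**FNO with small spectral weights.** Let $\chi^*=1+\epsilon$ with $\epsilon>0$ small. Proposition 3.5 gives phase (iii) when $1-a<\epsilon/(1+\epsilon)$, and phase (ii) when $1-a>\epsilon/(1-C\epsilon)$. The second transition therefore lies at

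$$1-a=\epsilon+O(\epsilon^2).$$

If the spectral branch carries little of the variance, a small overshoot of the edge of chaos already makes the required resolution exponential in depth.

## 4 Conclusion

The edge of chaos, known as a condition for stable gradients, is also the exact limit of depth-uniform discretization invariance in the FNO. Beyond it, depth has a polynomial cost in resolution until a second transition makes the cost exponential.

Our results concern wide networks at initialization with sigmoidal activations. They do not cover ReLU, trained weights, or a fixed width as the depth grows. We have not proved that $\lambda_-=\lambda_+$, and we leave open the order of the horizon when $\lambda_-\le1\le\lambda_+$. By Proposition 3.5, this case is confined to the window $1/\bar\chi\le a\le1/\chi^*$. Theorem 3.4 holds inside that window as well.

## A Proofs of Lemma 3.1 and Proposition 3.5

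### A.1 Basic facts

Write $\preceq$ for the positive semidefinite order on kernels. Products and powers of kernels are entrywise. Each Fourier term of $\Pi$ preserves positive semidefiniteness, and $\Pi$ fixes constants. Hence $\Sigma^\ell\succeq\sigma_b^2$.

Put $\bar q_0=\max\{\sup V,\,q^+_{\infty,0}\}$ and $\bar q_{\ell+1}=V(\bar q_\ell)$. Bessel's inequality in $L^2(\mu_i)$ gives $q^+_{i,\ell}\le\bar q_\ell$. All variances therefore lie in the compact interval $Q=[\sigma_b^2,\bar q_0]$.

Set $\beta_0=\sigma_b$, and for $n\ge1$ set

$$\beta_n(q)=\frac{\sigma}{\sqrt{n!}}\big|\mathbb E\phi^{(n)}(\sqrt qz)\big|=\frac{\sigma}{\sqrt{n!}}\int\xi^{n-1}e^{-q\xi^2/2}\nu(\xi)\,d\xi.$$

For Gaussians with variances $q,q'$ and covariance $r$, the Hermite expansion reads

$$\sigma^2\mathbb E[\phi(U)\phi(U')]+\sigma_b^2=\sum_{n\ge0}\beta_n(q)\beta_n(q')r^n.\tag{3}$$

In particular, $\kappa_q'(q)=\chi(q)$ and $\kappa_q''(q)=\sigma^2\mathbb E\phi''(\sqrt qz)^2\le C$. The following facts hold uniformly for $q\in Q$.

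**(F1)** Each $\beta_n$ is nonincreasing in $q$, and $\beta_1,\beta_3\ge c$. Log-convexity of the even moments of $e^{-q\xi^2/2}\nu$ gives $(n+1)(n+2)\beta_{n+2}^2\ge c\beta_n^2$ for $n\ge1$.

**(F2)** For odd $n$, we have $\beta_n(q)^2q^n\ge\exp(-Cn^{\gamma/2})$. To see this, restrict the integral to $[\sqrt{n/q},\sqrt{n/q}+1]$ and use Stirling's formula and $\gamma\ge1$.

**(F3)** The function $\chi$ is Lipschitz and nonincreasing, and $c\le\chi\le\sigma^2$. For $0\le\Delta\le q$,

$$\kappa_q'(q-\Delta)\ge\frac{\chi(q)}{1+C\Delta},\qquad\frac{\chi(q)\Delta}{1+C\Delta}\le\kappa_q(q)-\kappa_q(q-\Delta)\le\chi(q)\Delta-c\Delta^2.$$

The first bound follows from $\kappa_q'(q-\Delta)\ge\max\{\beta_1^2,\chi(q)-C\Delta\}$. The others follow by convexity, with the cubic term supplying $-c\Delta^2$.

**(F4)** The function $V$ is bounded and increasing. Since $\phi(x)/x$ decreases in $|x|$, the ratio $(V(q)-\sigma_b^2)/q$ is nonincreasing. Hence $V$ is a strict contraction in the variable $\log q$, and so is $aV+p$ for any $p>0$, with the same constant. In particular $\bar q_\ell\downarrow q^*$. With $\eta_0=\sigma_b^2/q^*$, we also have

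$$q^*-V(q)\le(1-\eta_0)(q^*-q)\qquad(q\le q^*).$$

**(F5)** Let $S,S'$ be $2\times2$ covariance matrices, and let $q_j=\min(S_{jj},S'_{jj})$. Gaussian integration by parts along the segment between them shows that (3) changes by at most

$$\sqrt{\chi(q_1)\chi(q_2)}\,|S_{12}-S'_{12}|+C|S_{11}-S'_{11}|+C|S_{22}-S'_{22}|.$$

Thus the map (2) is $C$-Lipschitz in the supremum norm.

Finally, let $q(\cdot)$ be the diagonal of $\Sigma^\ell$. For $0\preceq Y\preceq\Sigma^\ell$, define the kernel

$$\kappa[Y](x,y)=\sum_n\beta_n(q(x))\beta_n(q(y))Y(x,y)^n,$$

with the network indices and the layer left implicit. Define $\kappa'[Y]$ by replacing $Y^n$ with $nY^{n-1}$. Then $\kappa[\Sigma^\ell]=\Gamma^\ell$. By the Schur product theorem,

$$Y,Y'\succeq0,\quad Y+Y'\preceq\Sigma^\ell\quad\Longrightarrow\quad\Gamma^\ell\succeq\kappa[Y]+\kappa'[Y]\,Y'.\tag{4}$$

We write $\underline Y$ for the smallest entry of a real kernel $Y$.

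**Lemma A.1.** *Let $\zeta_0=0$, $\zeta_{\ell+1}=\kappa_{\bar q_\ell}(\zeta_\ell)$ and $\Delta_\ell=\bar q_\ell-\zeta_\ell$. For both values of $i$:*

*(a) $q^+_{i,\ell}-q^-_{i,\ell}\le Ce^{-c\ell}$.*

*(b) All entries of $\Sigma^\ell$ lie in $[\bar q_\ell-2\Delta_\ell,\bar q_\ell]$, and $\Gamma^\ell_{ii}[0]\ge\zeta_{\ell+1}$.*

*(c) $\prod_{\ell=m}^{n-1}\beta_1(q^+_{i,\ell})\le C$ for all $m\le n$.*

*Proof.* We have $q_{i,\ell+1}(x)=aV(q_{i,\ell}(x))+p$ with $p>0$ independent of $x$. So (a) follows from (F4).

Define $Y^0=0$ and $Y^{\ell+1}=a\kappa[Y^\ell]+(1-a)\Pi_0\kappa[Y^\ell]$, where $\Pi_0$ is the $k=0$ term of $\Pi$. By (4), $0\preceq Y^\ell\preceq\Sigma^\ell$. Since $\Pi_0$ is an average, (F1) and induction show that the entries of $\kappa[Y^\ell]$ and $Y^{\ell+1}$ are at least $\zeta_{\ell+1}$. The positive semidefinite kernel $\Sigma^\ell-Y^\ell$ has diagonal at most $\Delta_\ell$, so its entries are at least $-\Delta_\ell$. This proves (b).

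Likewise, $\underline Y_{ii}^{\ell+1}\ge\sigma_b^2+\beta_1(q^+_{i,\ell})^2\underline Y_{ii}^\ell$. These minima lie in $Q$ for $\ell\ge1$, which proves (c). ∎

By (a), replacing each $q^-_{i,\ell}$ by any value in $[q^-_{i,\ell},q^+_{i,\ell}]$ changes $G_i(m,n)$ by a bounded factor.

### A.2 The two proofs

*Proof of Lemma 3.1.* Given the preceding layers, the channels of $(H^\ell_\infty,H^\ell_N)$ are i.i.d. centered Gaussian processes with a bounded covariance $\hat\Sigma^\ell$. We have $\hat\Sigma^0=\Sigma^0$. By (1), $\hat\Sigma^{\ell+1}=(a+(1-a)\Pi)\hat\Gamma^\ell$, where

$$\hat\Gamma^\ell_{ij}(x,y)=\sigma^2D^{-1}\phi(H_i^\ell(x))\cdot\phi(H_j^\ell(y))+\sigma_b^2.$$

Each entry of $\hat\Gamma^\ell$ has conditional variance at most $C/D$. By (F5), $d_\ell=\sup\mathbb E|\hat\Sigma^\ell-\Sigma^\ell|$ satisfies $d_{\ell+1}\le Cd_\ell+CD^{-1/2}$. The same conditional variance bound applies to $D^{-1}H_i^\ell(x)\cdot H_j^\ell(y)$, which finishes the proof. ∎

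*Proof of Proposition 3.5.* The bound $\lambda_-\ge a\chi^*$ follows from $q^-_{i,\ell}\le\bar q_\ell\downarrow q^*$.

By (F1), $\zeta_\ell$ increases to a fixed point of $\kappa_{q^*}$, which is at least $r^*$. Lemma A.1(b) gives $q^-_{i,\ell+1}\ge aV(q^-_{i,\ell})+(1-a)\zeta_{\ell+1}$. Hence all variances lie in $[\underline q-o(1),q^*+o(1)]$ as $\ell\to\infty$, uniformly in $i$ and $N$.

The second term in $\bar\chi$ is the maximum of $\chi/\beta_1$ on $[\underline q,q^*]$. Using monotonicity of $\chi$ for the first term and Lemma A.1(c) for the second, we obtain

$$G_i(m,n)\le C_\lambda\lambda^{n-m}\qquad\text{for every }\lambda>a\bar\chi,\text{ both }i,\text{ and all }N.\tag{5}$$

Thus $\lambda_+\le a\bar\chi$. Since $0<\phi'<1$ away from the origin, $\bar\chi<\sigma$.

If $\chi^*>1$, then (F3) with $\Delta=q^*-r^*$ gives $q^*-r^*\le C(\chi^*-1)$. By (F4), $\eta_0(q^*-\underline q)\le(1-a)(q^*-r^*)$. The last claim follows because $\chi$ is Lipschitz. ∎

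## B Proof of Theorem 3.3: convergence

We realize $\Sigma^\ell$ as a Gram kernel. For a real Hilbert space with isonormal Gaussian process $\mathsf G$, put

$$\Phi(h)=(\sigma\phi(\mathsf G(h)),\ \sigma_b)\in L^2\oplus\mathbb R.$$

Let $h_i^0(x)=(u(x),\sigma_b)$, $f_i^\ell=\Phi(h_i^\ell)$ and $h_i^{\ell+1}=\mathcal A_if_i^\ell$, where

$$(\mathcal A_if)(x)=\sqrt a\,f(x)\ \oplus\ \sqrt{1-a}\,\bigoplus_{k\in\Lambda}\omega_k(x)\int\overline{\omega_k}\,f\,d\mu_i.\tag{6}$$

Complex summands are regarded as real Hilbert spaces. The Gram kernels of $h^\ell$ and $f^\ell$ are $\Sigma^\ell$ and $\Gamma^\ell$. In particular, $\mathcal E_N(\ell)=\|h^\ell_\infty-h^\ell_N\|_{L^2(\mu_N)}$.

Since $\phi'(x)^2$ decreases in $|x|$, we have $\mathbb E[\phi'(\sqrt qz)^2z^2]\le\mathbb E\phi'(\sqrt qz)^2$. Splitting a direction into parts parallel and orthogonal to $h$ gives

$$\|d\Phi(h)\|^2\le\chi(\|h\|^2).\tag{7}$$

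*Proof of (i) and of the lower bounds on $L_\varepsilon(N)$.* Write

$$h^{\ell+1}_\infty-h^{\ell+1}_N=\mathcal A_N(f^\ell_\infty-f^\ell_N)+(\mathcal A_\infty-\mathcal A_N)f^\ell_\infty.$$

By Bessel's inequality, $\mathcal A_N$ has norm at most one on $L^2(\mu_N)$. Lemma B.1 below therefore gives

$$\mathcal E_N(\ell+1)\le\mathrm{Lip}_\ell\,\mathcal E_N(\ell)+C\exp\big(-c(N/R_L^2)^\tau\big)\qquad(\ell<L).\tag{8}$$

Here $\mathrm{Lip}_\ell\le\sigma$ bounds $\|d\Phi\|$ on the segments joining $h^\ell_\infty(x)$ to $h^\ell_N(x)$, and

$$S_n=\sum_{m=0}^nG_\infty(m,n)^{1/2},\qquad R_L=\max_{n\le L}S_n.$$

We always have $R_L\le C^{L}$ and $\mathcal E_N(0)=0$. Hence $\mathcal E_N(L)\le C\exp(-cN^{\tau/2})$ for $L\le c\log N$.

If $\lambda_+<1$, then $R_L\le C$. Hence $\mathcal E_N(L)\le C\exp(CL-cN^\tau)$, which gives $L_\varepsilon(N)\ge cN^\tau$.

Now let $\chi^*\le1$. By (F3), $\Delta_{\ell+1}\le\Delta_\ell-c\Delta_\ell^2$, so $\Delta_\ell\le C/(\ell+1)$. By Lemma A.1(b), the variances tend to $q^*$. Thus $\lambda_+=a\chi^*<1$ and $R_L\le C$.

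A squared norm on one of the segments above is a convex combination of entries of $\Sigma^\ell$, so it is at least $q^*-2\Delta_\ell$. By (7), $\mathrm{Lip}_\ell\le1+C/(\ell+1)$. From (8) and Lemma A.1(b), we get the two bounds

$$\mathcal E_N(L)\le C(L+1)^Ce^{-cN^\tau},\qquad\mathcal E_N(L)^2\le4\Delta_L\le\frac{C}{L+1}.$$

A weighted geometric mean eliminates $L$ and proves (i). ∎

**Lemma B.1 (Quadrature error).** *For $\ell\le L$ and $k\in\Lambda$,*

$$\Big\|\int\overline{\omega_k}\,f^\ell_\infty\,d(\mu_N-\mu_\infty)\Big\|\le C\exp\big(-c(N/R_L^2)^\tau\big).$$

*Proof.* We use the classical majorant method for Gevrey functions. Let $\theta=1/\tau=1/\gamma+1/2\ge1$. The tail of $\nu$ gives $\|\phi^{(n)}\|_\infty\le C^n(n!)^{1/\gamma}$. Also $\mathbb Ez^{2n}\le2^nn!$. Hölder's inequality then gives $\|d^n\Phi\|\le A^n(n!)^\theta$ for some constant $A$.

For a coordinate derivative $\partial$, set

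$$[h]_t=\sum_{m\ge1}\frac{t^m}{(m!)^\theta}\sup_x\|\partial^mh(x)\|.$$

Faà di Bruno's formula reads

$$\frac{\partial^m\Phi(h)}{m!}=\sum_{n\ge1}\frac1{n!}\sum_{\substack{m_1+\dots+m_n=m\\m_j\ge1}}d^n\Phi(h)\Big[\frac{\partial^{m_1}h}{m_1!},\dots,\frac{\partial^{m_n}h}{m_n!}\Big].$$

In this sum $n!\prod_jm_j!\le n!\,(m-n+1)!\le m!$. Divide by $(m!)^{\theta-1}$, and use (7) for $n=1$. Dropping the index $\infty$, we obtain

$$[f^\ell]_t\le\sqrt{\chi(q^-_\ell)}\,[h^\ell]_t+\sum_{n\ge2}(A[h^\ell]_t)^n.$$

The input is analytic. The spectral part of (6) is a trigonometric polynomial of fixed degree with bounded coefficients. So, for small $t$, both have seminorm at most $Bt$ for some constant $B$. As long as $A[h^\ell]_t\le1/2$,

$$[h^{\ell+1}]_t\le\sqrt{a\chi(q^-_\ell)}\,[h^\ell]_t+2A^2[h^\ell]_t^2+Bt.$$

Take $t=c/R_L^2$ with $c$ small, and note that $S_{\ell+1}=\sqrt{a\chi(q^-_\ell)}\,S_\ell+1$. Induction gives $[h^\ell]_t\le2BtS_\ell$ for $\ell\le L$, since the quadratic term then stays below $Bt$. Thus $[f^\ell]_t\le C$.

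Integration by parts gives $\|\hat f^\ell(j)\|\le C(m!)^\theta(t|j|_\infty)^{-m}$ for all $m\ge0$. Optimizing over $m$ yields $\|\hat f^\ell(j)\|\le C\exp(-c(t|j|_\infty)^\tau)$. The quadrature error equals $\sum_{j\ne0}\hat f^\ell(k+Nj)$, and $|k+Nj|_\infty\ge N|j|_\infty/2$. Summing proves the claim when $tN\ge1$. When $tN<1$, it follows from boundedness of $f^\ell$. ∎

## C Proof of Theorems 3.3(ii) and 3.6(a)

Here $\chi^*>1$ and $u$ is admissible. Fix $C_0$ and $\lambda\in(0,1)$, on which constants may now depend. Consider the condition

$$G_i(m,n)\le C_0\lambda^{n-m}\qquad\text{for both }i\text{ and all }0\le m\le n\le L.\tag{H}$$

**Proposition C.1.** *Suppose that (H) holds, $N$ is large and $L\ge CN^\tau$. Then $\mathcal E_N(L)\ge c$, and $\Sigma^L_{\infty N}$ is within $Ce^{-cL}$ of a constant.*

Together with (5), this proves Theorem 3.6(a).

To finish Theorem 3.3(ii), suppose that $\mathcal E_N(\ell)\le\varepsilon_0$ for all $\ell\le L$. Lemma A.1(a) gives $|q^-_{N,\ell}-q^-_{\infty,\ell}|\le C\varepsilon_0+Ce^{-c\ell}$. Since $\lambda_+<1$, condition (H) holds with fixed $C_0,\lambda$ for all sufficiently small $\varepsilon_0$. Choose $\varepsilon_0$ also below the resulting constant $c$ in Proposition C.1. Then $L<CN^\tau$, as required.

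We prove the proposition after two lemmas. The first shows that the retained modes do not die out.

**Lemma C.2.** *Under (H), for large $N$, both $i$, and $1\le\ell\le L$,*

$$\sum_{k\in\Lambda_\circ}\iint\overline{\omega_k(x-y)}\,\Sigma^\ell_{ii}(x,y)\,d\mu_\infty(x)\,d\mu_\infty(y)\ge c.$$

*Proof.* Work on the block $ii$ and drop this index. Put $p_k^\ell=\Gamma^\ell[k]\ge0$. Starting from zero at $\ell=0$, define

$$Y^{\ell+1}=a\kappa[Y^\ell]+(1-a)p_0^\ell,\qquad B_k^{\ell+1}=a\kappa'[Y^\ell]B_k^\ell+(1-a)p_k^\ell\quad(k\in\Lambda_\circ).$$

These kernels are positive semidefinite and have nonnegative entries. By (4) and induction,

$$\Sigma^\ell\succeq Y^\ell+\sum_{k\in\Lambda_\circ}B_k^\ell\,\omega_k(x-y).$$

It therefore suffices to bound $J_\ell=\sum_k\underline B_k^\ell$ from below.

For the continuum network and $k\ne0$,

$$p_k^0=\sigma^2\,\mathbb E_{w,b}\Big|\int\overline{\omega_k}\,\phi(w\cdot u+b)\,d\mu_\infty\Big|^2,$$

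where $(w,b)$ is a nondegenerate Gaussian vector. If $p_k^0=0$, the integral vanishes identically in $(w,b)$. Differentiating in $w$ at the origin then gives $\hat u(k)=0$. So admissibility implies $J_1>0$. By convergence of Riemann sums, $J_1\ge c$ also for all large grids.

Let $v_\ell=q^+_\ell-\underline Y^\ell$. By (F1), the entries of $\kappa'[Y^\ell]$ are at least $\kappa'_{q^+_\ell}(\underline Y^\ell)$. Testing (4) against $\omega_k$ gives $p_k^\ell\ge\kappa'_{q^+_\ell}(\underline Y^\ell)\underline B_k^\ell$. By (F3),

$$J_{\ell+1}\ge\frac{\chi(\bar q_\ell)}{1+Cv_\ell}J_\ell.\tag{9}$$

We also have $q^+_{\ell+1}=aV(q^+_\ell)+(1-a)\sum_{k\in\Lambda}p_k^\ell$ and $\underline Y^{\ell+1}\ge a\kappa_{q^+_\ell}(\underline Y^\ell)+(1-a)p_0^\ell$. Subtracting gives

$$v_{\ell+1}\le a\chi(q^+_\ell)v_\ell+J_{\ell+1}.$$

Suppose $n_0\le\ell\le L$ and $J_m\le\eta$ for $\ell-n_0<m\le\ell$. Then (H) gives $v_\ell\le C\lambda^{n_0}+C\eta$. Since $\chi(\bar q_\ell)\to\chi^*>1$, we can fix $n_0$ large and $\eta\le J_1$ small so that (9) gives $J_{\ell+1}\ge J_\ell$ in this situation.

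In all cases, (9) gives $J_{\ell+1}\ge c_2J_\ell$ for some $c_2\in(0,1)$. During an excursion below $\eta$, the sequence can thus decrease only in the first $n_0$ steps. Hence $J_\ell\ge\eta c_2^{n_0}$. ∎

The second lemma concerns *stationary* kernels, those that depend only on $x-y$. Consider a continuous stationary kernel $\Sigma\succeq\sigma_b^2$ whose two variances $q,\tilde q$ lie in $Q$. Let $s,\tilde s,g$ be the Fourier coefficient sequences of its blocks $\infty\infty$, $NN$ and $\infty N$. By Bochner's theorem, $s$ and $\tilde s$ are even, nonnegative and summable, and $|g_k|^2\le s_k\tilde s_k$.

Apply power series to sequences using convolution powers. Let $w_k=1$ on $\Lambda$ and $w_k=a$ elsewhere. With a prime denoting the next layer, (2) becomes

$$\begin{gathered}s_k'=w_k\kappa_q(s)_k,\qquad g_k'=w_k\sum_n\beta_n(q)\beta_n(\tilde q)(g^{*n})_k,\\ \tilde s_k'=w_k\kappa_{\tilde q}(\tilde s)_k+(1-a)1_\Lambda(k)\sum_{j\ne0}\kappa_{\tilde q}(\tilde s)_{k+Nj}.\end{gathered}\tag{10}$$

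Aliasing adds variance to the discrete network but adds nothing to the cross-covariance. To measure this, put

$$y_k=|g_k|^2/\tilde s_k\le s_k,\qquad\rho=\sup_{k\ne0}y_k/s_k,$$

with $0/0=0$. Since $2|g_k|\le y_k+\tilde s_k$, the error $\mathcal E$ of this kernel satisfies

$$\mathcal E^2\ge(1-\rho)\sum_{k\ne0}s_k,\qquad\text{and also}\qquad\sum_{k\ne0}|g_k|\le C\sqrt\rho.\tag{11}$$

**Lemma C.3.** *(a) We have $\rho'\le\rho-p\rho(1-\rho)$, where $p=c\max_{k\in\Lambda_\circ}s_k^2$. Consequently, if $\rho<1$,*

$$\frac{\rho'}{1-\rho'}\le\frac1{1+p}\cdot\frac\rho{1-\rho}.$$

*(b) If $\tilde s_k\ge\eta>0$ for some $k\in\Lambda_\circ$, then after two layers $1-\rho''\ge\exp(-C_\eta N^\tau)$.*

*Proof.* Apply Cauchy–Schwarz to the sum for $g_k'$ in (10), over both $n$ and the convolution indices. This gives

$$y_k'\le w_k\kappa_q(y)_k\cdot\frac{w_k\kappa_{\tilde q}(\tilde s)_k}{\tilde s_k'}\le w_k\kappa_q(y)_k.\tag{12}$$

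(a) Fix $k\ne0$. Each term of $\kappa_q(s)_k$ has at least one nonzero convolution index. The terms with exactly one sum to $T_1=\kappa_q'(s_0)s_k\le\sigma^2s_k$. The others sum to $T_2\ge\beta_3^2s_ks_js_{-j}$, for any $j\in\Lambda_\circ$. Hence $T_2\ge p(T_1+T_2)$. Since $\kappa_q(y)_k\le\rho T_1+\rho^2T_2$, the claim follows from (12).

(b) We first bound the aliased mass $\mathsf A=\sum_{j\ne0}\kappa_{\tilde q}(\tilde s)_{Nj}$ from below. Let $X_n$ be an $n$-step random walk with step law $\tilde s/\tilde q$. Then

$$\mathsf A\ge\beta_n(\tilde q)^2\tilde q^{\,n}\;\mathbb P\big(X_n\in N\mathbb Z^M\setminus\{0\}\big).$$

Since $\tilde s_0\ge\sigma_b^2$ and $\tilde s_{\pm k}\ge\eta$, the step law is a mixture $\vartheta\pi_1+(1-\vartheta)\pi_2$. Here $\vartheta\in(0,1/2)$ is a constant, $\pi_1$ puts masses $\frac14,\frac12,\frac14$ on $-k,0,k$, and $\pi_2$ is symmetric.

Let $m$ be the least odd integer with $m\ge2N^{2-\tau}$. Choose an odd $n$ with $|n-m/\vartheta|\le1$. With probability at least $c/\sqrt n$, exactly $m$ steps use $\pi_1$. On this event, the two partial sums are independent and behave as follows.

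- The number of $\pi_2$-steps is even. Split them into two halves. By symmetry and Cauchy–Schwarz over residue classes, their sum lies in $N\mathbb Z^M$ with probability at least $N^{-M}$.
- The $\pi_1$-steps sum to each of $\pm Nk$ with probability $4^{-m}\binom{2m}{m+N}\ge cm^{-1/2}e^{-2N^2/m}$.

At least one of the two signs makes the total nonzero. Both $N^2/m$ and $n^{\gamma/2}$ are $O(N^\tau)$. So (F2) gives $\mathsf A\ge\exp(-C_\eta N^\tau)$.

The first inequality in (12), at frequency zero, now gives $d:=s_0'-y_0'\ge c\mathsf A$. Thus $s'\ge y'+d\,1_{\{0\}}$. Expand the convolution powers, keep the terms of order $0$ and $2$ in $d$, and use (F1). For every $j\ne0$,

$$\kappa_{q'}(s')_j\ge\kappa_{q'}(y')_j+\tfrac12d^2\kappa''_{q'}(y')_j\ge(1+cd^2)\,\kappa_{q'}(y')_j.$$

By (12), $\rho''\le(1+cd^2)^{-1}$. ∎

*Proof of Proposition C.1.* For a fixed block $ij$, let

$$\Omega_\ell=\sup_{x,y,t}|\Sigma^\ell_{ij}(x+t,y+t)-\Sigma^\ell_{ij}(x,y)|.$$

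The kernel $\Pi\Gamma^\ell$ is stationary. So (F5) and Lemma A.1(a) give

$$\Omega_{\ell+1}\le a\sqrt{\chi(q^-_{i,\ell})\chi(q^-_{j,\ell})}\;\Omega_\ell+Ce^{-c\ell}.$$

By (H), $\Omega_\ell\le Ce^{-c\ell}$ for $\ell\le L$.

Let $n=\lfloor c_3L\rfloor$. Replace $\Sigma^{L-n}$ by its average over simultaneous translations, and run (2) for $n$ more layers. This produces a stationary orbit. By (F5), it stays within $C^{n+1}e^{-c(L-n)}$ of the true orbit. For small $c_3$, this is at most $Ce^{-cL}$.

By Lemma C.2, both $\max_{\Lambda_\circ}s_k$ and $\max_{\Lambda_\circ}\tilde s_k$ stay above a constant along the stationary orbit. Apply Lemma C.3(b) to its first two layers and Lemma C.3(a) to the rest. At layer $L$,

$$\rho\le\exp(CN^\tau)(1+c)^{-(n-2)}.$$

This is at most $e^{-cL}$ once $L$ exceeds a large multiple of $N^\tau$. Both conclusions follow from (11). ∎

## D Proof of Theorems 3.3(iii) and 3.6(b)

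Here $u$ is admissible and $\lambda_->1$. Thus $a>0$, and $G_\infty(m,n)\ge c\lambda^{n-m}$ for some $\lambda>1$. In view of Appendix B, it suffices to prove Theorem 3.6(b).

*Proof of Theorem 3.6(b).* Let $T^\ell$ be the kernels of Lemma D.1 below. If $P_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$, then

$$\mathbb E\operatorname{dist}(U,\mathcal V)^2\ge\operatorname{Tr}\big((I-P_{\mathcal V})T^L_{\infty\infty}\big)\ge c-C\sqrt{\dim\mathcal V}\,\lambda^{-L/4}.$$

This proves the claim about subspaces.

Now take $n=\lceil C_1\log N\rceil$ with $C_1$ large. We claim that, at layer $n$ or $n+1$, a fixed positive fraction of the grid points satisfy

$$\|h_\infty(x)-h_N(x)\|^2\ge cN^{-M}.\tag{13}$$

Fix a small $c_1>0$. If $\mathcal E_N(n)\ge c_1$, the claim holds at layer $n$ because the errors are bounded.

Otherwise, write $T=T^n$. Since $T\preceq\Sigma^n$,

$$\big|\sqrt{T_{NN}(x,x)}-\sqrt{T_{\infty\infty}(x,x)}\big|\le\|h^n_\infty(x)-h^n_N(x)\|.$$

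Hence $\int T_{NN}(x,x)\,d\mu_N\ge c$. Using $\Sigma^n\succeq\sigma_b^2+T$ in the cubic term of (3), we get

$$\Gamma^n\succeq\tilde T,\qquad\tilde T(x,y)=3\sigma_b^2\beta_3(q(x))\beta_3(q(y))\,T(x,y)^2.$$

The entries of $\tilde T$ are nonnegative. Keeping only diagonal grid pairs gives $\tilde T_{NN}[0]\ge cN^{-M}$. On the other hand, $\tilde T_{\infty\infty}[0]\le C\lambda^{-n/2}$. Therefore

$$\Big\|\int f^n_N\,d\mu_N-\int f^n_\infty\,d\mu_\infty\Big\|\ge\tilde T_{NN}[0]^{1/2}-\tilde T_{\infty\infty}[0]^{1/2}\ge cN^{-M/2}.$$

This difference enters the $k=0$ summand of (6) at every $x$. So (13) holds everywhere at layer $n+1$.

At a point satisfying (13), Lemma D.2 gives

$$\frac1{\delta_{\ell+1}}\le\frac1{a\chi(q_{\infty,\ell}(x))\,\delta_\ell}+C,\qquad\text{and so}\qquad\frac1{\delta_L}\le CN^M\lambda^{-(L-n)}+C.$$

For every $L\ge C\log N$, we conclude that $\delta_L\ge c$ on a fixed fraction of the grid. Hence $\mathcal E_N(L)\ge c$. ∎

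**Lemma D.1 (Rough component).** *For $\ell\ge2$ there is a joint kernel $T^\ell\succeq0$ such that*

$$\Sigma^\ell\succeq\sigma_b^2+T^\ell,\qquad T^\ell_{\infty\infty}(x,x)\ge c,\qquad\iint(T^\ell_{\infty\infty})^2\,d\mu_\infty\,d\mu_\infty\le C\lambda^{-\ell/2}.$$

*Proof.* For $t\in[0,1]$, define

$$\Sigma_t^1=t\Sigma^1,\qquad\Sigma_t^{\ell+1}=a\kappa[\Sigma_t^\ell]+(1-a)\Pi\Gamma^\ell.$$

At $t=1$ this recovers $\Sigma^\ell$. Let $\varrho$ be the correlation kernel of $\Sigma^1$. By induction and the Schur product theorem,

$$\Sigma_t^\ell=\sum_{j\ge0}t^jF_j^\ell\varrho^j,\qquad F_j^\ell\succeq0.$$

For $\ell\ge2$ we also have $F_0^\ell\succeq\sigma_b^2$.

Fix a point $x$ of the continuum network, and write $q_\ell=q_{\infty,\ell}(x)$. Let $\psi_\ell(t)=\sum_jF_j^\ell(x,x)t^j$. Then $\psi_\ell(1)=q_\ell$, and $\psi_{\ell+1}$ equals $a\kappa_{q_\ell}\circ\psi_\ell$ plus a constant. At $t=1$, this gives

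$$\psi_{\ell+1}'=a\chi(q_\ell)\psi_\ell',\qquad\frac{\psi_{\ell+1}''}{(\psi_{\ell+1}')^2}\le\frac1{a\chi(q_\ell)}\frac{\psi_\ell''}{(\psi_\ell')^2}+C.$$

Hence $\psi_\ell'(1)\ge c\lambda^\ell$ and $\psi_\ell''(1)\le C\psi_\ell'(1)^2$. Apply the Paley–Zygmund inequality to the probability law $j\mapsto F_j^\ell(x,x)/q_\ell$. With $J=c\lambda^\ell$, it gives $\sum_{j\ge J}F_j^\ell(x,x)\ge c$, uniformly in $x$.

Set $T^\ell=\sum_{j\ge J}F_j^\ell\varrho^j$. The first two claims follow, and Cauchy–Schwarz gives $|T^\ell|\le C|\varrho|^J$.

As shown in the proof of Lemma C.2, admissibility alone gives $p:=2(1-a)\Gamma^0_{\infty\infty}[k]>0$ for some $k\in\Lambda_\circ$. The kernel $\Sigma^1_{\infty\infty}-p\cos(k\cdot(x-y))$ is positive semidefinite. Since $\sqrt{(q-p)(q'-p)}+p\le\sqrt{qq'}$, we obtain

$$|\varrho_{\infty\infty}(x,y)|\le1-c\sin^2(k\cdot(x-y)).$$

The integral of the $2J$-th power of the right side is at most $CJ^{-1/2}$. ∎

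**Lemma D.2 (Pointwise amplification).** *Assume only that $a>0$. For $\ell\ge1$, let $\delta_\ell=\operatorname{dist}(h^\ell_\infty(x),\mathbb R\,h^\ell_N(x))^2$. Then*

$$c\|h^\ell_\infty(x)-h^\ell_N(x)\|^2\le\delta_\ell\le\|h^\ell_\infty(x)-h^\ell_N(x)\|^2,\qquad\delta_{\ell+1}\ge\frac{a\chi(q_{\infty,\ell}(x))\,\delta_\ell}{1+C\delta_\ell}.$$

*Proof.* Call the two vectors $h,\tilde h$. They share the coordinate $\sqrt a\,\sigma_b$. So, for every real $t$, we have $\sqrt a\,\sigma_b|1-t|\le\|h-t\tilde h\|$, and hence $\|h-\tilde h\|\le C\|h-t\tilde h\|$. This gives the lower bound on $\delta_\ell$. The upper bound is immediate.

Let $q=\|h\|^2$, $\tilde q=\|\tilde h\|^2$ and $r=\langle h,\tilde h\rangle$, so that $\delta_\ell=q-r^2/\tilde q$. Cauchy–Schwarz in (3) gives

$$\langle\Phi(h),\Phi(\tilde h)\rangle^2\le\kappa_q(q-\delta_\ell)\,V(\tilde q).$$

Keeping only the first summand of (6), we get $\delta_{\ell+1}\ge a(\kappa_q(q)-\kappa_q(q-\delta_\ell))$. Now apply (F3). ∎

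## E Proof of Theorem 3.4

Sufficiency is Theorem 3.3(i). For necessity, let $\chi^*>1$ and $u=(\cos x_1,\sin x_1)$. The orbit is stationary, so (10), (11) and Lemma C.3 apply at every layer. In particular, $\rho_2<1$.

For the continuum network, write $q_\ell$ for the variance, and set

$$v_\ell=\sum_{k\ne0}s_k^\ell,\qquad I_\ell=\sum_{k\in\Lambda_\circ}s_k^\ell.$$

These quantities do not depend on $N$. By (10) and (F3),

$$I_{\ell+1}\ge\kappa'_{q_\ell}(s_0^\ell)I_\ell\ge\frac{\chi(\bar q_\ell)}{1+Cv_\ell}I_\ell.$$

Since $I_\ell$ is positive and bounded, and $\chi^*>1$, there is $c_1>0$ such that

$$\sum_{\ell<n}v_\ell\ge c_1n\quad\text{for all large }n.\tag{14}$$

**Case 1: $I_\ell$ does not tend to zero.** Lemma C.3(a) gives $\rho_\ell\to0$. By (11) and (14), $\limsup_\ell\mathcal E_N(\ell)^2\ge c_1$.

**Case 2: $I_\ell\to0$.** Then $a>0$, since otherwise $v_\ell=I_\ell$, contradicting (14). We have $\kappa_q(s)_0\ge\kappa_q(s_0)$. So (10) and (F3) give

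$$cv_\ell\le v_{\ell+1}\le a\chi(q_\ell)v_\ell-cv_\ell^2+o(1).\tag{15}$$

We first show that $a\chi^*<1$ implies $\inf_\ell v_\ell>0$. Put $d_\ell=(q^*-q_\ell)_+$. From $q_{\ell+1}\ge\kappa_{q_\ell}(s_0^\ell)\ge V(q_\ell)-\sigma^2v_\ell$ and (F4),

$$d_{\ell+1}\le(1-\eta_0)d_\ell+\sigma^2v_\ell.\tag{16}$$

Choose $\eta>0$ so small that $a\chi(q^*-\eta)<1$ and $\eta':=\eta_0\eta/(2\sigma^2)<c_1$. By (15) and (16), the region $\{d\le\eta,\ v\le\eta'\}$ is forward invariant at late times.

Suppose $\liminf v_\ell=0$. The left inequality in (15) produces arbitrarily long and late runs with $v_\ell\le\eta'$. By (16), the orbit enters the region at the end of such a run. This contradicts (14).

Now set $t=0$ if $a\chi^*<1$, and $t=1$ otherwise. In the latter case, $a\chi(q_\ell)\ge1-o(1)$. In both cases, $t+v_\ell$ is bounded above and away from zero, and (15) gives

$$t+v_{\ell+1}\le a\chi(q_\ell)(t+v_\ell)-cv_\ell^2+o(1).$$

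Take logarithms and sum. By (14) and Cauchy–Schwarz, for large $n$,

$$\log G_\infty(0,n)\ge c\sum_{\ell<n}v_\ell^2-o(n)\ge c_2n.$$

By stationarity, the error is the same at every grid point. From $\rho_2<1$, (11) and Lemma D.2, we get $\delta_2>0$. If $\limsup_\ell\mathcal E_N(\ell)^2<\varepsilon$, then Lemma D.2 gives, for this fixed $N$,

$$\log\delta_n\ge(c_2-C\varepsilon)n-O(1).$$

Since $\delta_n$ is bounded, $\varepsilon\ge c_2/C$. This bound does not depend on $N$, which completes the proof. ∎
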